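# Deep Structured Teams over Sparse Communication Networks: A Sharp Growth Threshold for Sharing the Deep State

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimal strategy of a linear quadratic Gaussian deep structured team gives every agent a weighted average of all $n$ measurements without delay. This article studies the long-run average cost lost when data instead travel one hop per step on a graph. The model is time-invariant, stabilizable and detectable, with influence factors bounded above and below in magnitude. Let $\rho$ be the spectral radius of the loop formed by the deep subsystem and the optimal local controller. Suppose that $\rho>1$ and that a measurement reaches $O(D^k)$ agents in $k$ steps. We prove that there is a threshold at $D=\rho^2$. Below it, the optimal loss per agent has order $1/\log n$, as it does without communication, and every time-invariant linear strategy loses a constant. If the dominant eigenvalues are semisimple, the loss is at least of order $1/\log^3 n$ at the threshold and $n^{-1+2\log\rho/\log D}$ above it. For integer $D$, de Bruijn networks attain both orders. We also find the order of the loss in the semisimple case $\rho=1$, on graphs whose balls of equal radius have comparable sizes. The lower bounds on the optimal loss hold over all measurable strategies, including those that signal through the plant.

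## I. Introduction

Many large control systems are coupled through a few aggregate quantities, such as the total load of a grid or the centre of a swarm. Arabneydi and Aghdam [1] solved the linear quadratic Gaussian (LQG) version of this problem with noisy measurements. They showed that the centralized optimum is attained when each agent knows its own measurements and one weighted average of everyone's measurements. They also proposed a *blind* strategy, which replaces that average by its expectation. On a fixed horizon, approximations of this type lose $O(1/n)$ per agent; see [2]–[4] for related results.

A real network lies between instantaneous sharing and silence, since an average has to be assembled from exchanges between neighbours. Silence can also be expensive: over a long horizon, the blind strategy may leave the aggregate unstable. It is therefore natural to ask which networks can replace instantaneous sharing, and at what price.

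The obstacle is the information structure. When communication is at least as fast as the plant, the problem is partially nested and convex [5], [6]. Here the plant connects all agents within a step or two, so it outruns any large network of bounded degree. Agents can then signal through the plant, and nonlinear strategies may beat linear ones [7]. Constant-factor solutions are known for some two-controller problems of this kind [8], [9]. For large networks, the limitations in [10] and [11] concern prescribed classes of linear feedback. Near-optimality of local control, as in [12], relies on the plant itself being local on the graph.

In this paper, we relate the loss to two numbers. The first is the spectral radius $\rho$ of the aggregate dynamics under the blind strategy. The second is the growth rate $D$ of the network. Suppose that $\rho>1$, that the dominant eigenvalues are semisimple, and that each agent may transmit to $D\ge2$ fixed neighbours. Under Assumption 1 below, the best network and strategy have the following loss.

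| Regime | Order of the optimal loss per agent |
|---|---|
| $D<\rho^2$ | $1/\log n$ |
| $D=\rho^2$ | $1/\log^3 n$ |
| $D>\rho^2$ | $n^{-1+2\log\rho/\log D}$ |

Linear strategies attain all three orders. Below the threshold, even links of unlimited capacity improve on silence by at most a constant factor. The threshold resembles the Kesten–Stigum condition for branching processes [13].

The main tool is Proposition 1. It shows that the aggregate action is approximately Lipschitz in the aggregate trajectory, however irregular the individual control laws are. Its proof adapts Marton's method of conditioning and relative entropy [14], and the use of Shearer's inequality in [15], to observations generated in closed loop. The upper bounds use predictor feedback and periodic feedback. The latter follows ideas from time-varying decentralized control [16] and act-and-wait control [17].

Section II formulates the problem. Section III derives the bounds in five steps, Section IV states the main results, and Section V concludes.

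## II. Problem formulation

We write $\mathbb N_n=\{1,\dots,n\}$, $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm, and $\mathrm{KL}$ for relative entropy. A matrix is *stable* if its spectral radius is less than one. Bold lower-case letters denote vectors stacked over the agents.

There are $n\ge2$ agents, with influence factors satisfying $\frac1n\sum_i\alpha_i^2=1$. For any family $(a^i)$, the gauge transformation of [1] is

$$
\bar a:=\frac1n\sum_i\alpha_ia^i,\qquad \Delta a^i:=a^i-\alpha_i\bar a .
$$

It satisfies $\frac1n\sum_i|a^i|^2=|\bar a|^2+\frac1n\sum_i|\Delta a^i|^2$. The state $x^i_t\in\mathbb R^{d_x}$, action $u^i_t\in\mathbb R^{d_u}$ and measurement $y^i_t\in\mathbb R^{d_y}$ obey

$$
\begin{aligned}
x^i_{t+1}&=Ax^i_t+Bu^i_t+Ew^i_t+\alpha_i(\bar A\bar x_t+\bar B\bar u_t+\bar E\bar w_t),\\
y^i_t&=Cx^i_t+Sv^i_t+\alpha_i(\bar C\bar x_t+\bar S\bar v_t),
\end{aligned}
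$$

where all $w^i_t$ and $v^i_t$ are independent standard Gaussian vectors. The cost of a strategy $\mathbf g$ is

$$
J_n(\mathbf g):=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\mathbb E\Big[\frac1n\sum_i\big((x^i_t)^\top Qx^i_t+(u^i_t)^\top Ru^i_t\big)+\bar x_t^\top\bar Q\bar x_t+\bar u_t^\top\bar R\bar u_t\Big].
$$

The matrices of the *deep subsystem* are $\tilde A:=A+\bar A$, $\tilde B:=B+\bar B$, and so on. The following assumption is in force throughout.

**Assumption 1.** We have $Q\succeq0$, $R\succ0$ and $SS^\top\succ0$. The pairs $(A,B)$ and $(A,E)$ are stabilizable, and $(A,C)$ and $(A,Q)$ are detectable. The deep subsystem satisfies the same conditions. For a constant $\Lambda\ge2$, all influence factors satisfy $\Lambda^{-1}\le|\alpha_i|\le\Lambda$.

Let $P$ be the stabilizing solution of the control Riccati equation for $(A,B,Q,R)$. Let $\Sigma$ be the steady-state prediction error covariance for $(A,C,E,S)$. Put

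$$
\theta:=-(R+B^\top PB)^{-1}B^\top PA,\qquad \Omega:=C\Sigma C^\top+SS^\top,\qquad L:=\Sigma C^\top\Omega^{-1}.
$$

Then $A+B\theta$ and $A(I-LC)$ are stable. Define $\tilde P,\tilde\Sigma,\tilde\theta,\tilde\Omega,\tilde L$ likewise for the deep subsystem.

With $\Pi:=\boldsymbol\alpha\boldsymbol\alpha^\top/n$, each pair $X,\tilde X$ defines a joint matrix $\mathbf X:=(I-\Pi)\otimes X+\Pi\otimes\tilde X$. We take $\mathbf x_1\sim\mathcal N(0,\boldsymbol\Sigma)$, independent of the noises, so that the filters start in steady state. Let $J_n^*$ be the optimal centralized cost. The steady-state version of the strategy in [1] attains it using only $(y^i_{1:t},\bar y_{1:t})$.

The agents communicate on a fixed directed graph. Let $d_{ij}\in\{0,1,\dots,\infty\}$ be the distance from $j$ to $i$. An admissible strategy consists of measurable laws

$$
u^i_t=g^i_t\big(y^j_k:\ j\in\mathbb N_n,\ k\le t-d_{ij}\big). \tag{1}
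$$

This covers messages of unlimited size that move one hop per step. Define

$$
V_k:=\max_j\#\{i:d_{ij}\le k\},\qquad U_k:=\min_i\#\{j:d_{ij}\le k\}.
$$

The graph is *balanced* if $V_k\le\Lambda^2U_k$ for all $k$. Every vertex-transitive graph is balanced, including the empty graph.

**Problem 1.** Find the order of $\mathsf{Loss}_n:=\inf_{\mathbf g}J_n(\mathbf g)-J_n^*$, where the infimum is over all strategies (1).

The answer involves the closed-loop matrix of the deep subsystem under the *local* LQG controller:

$$
\mathcal A:=\begin{bmatrix}\tilde A+\tilde B\theta L\tilde C&\tilde B\theta(I-LC)\\ (A+B\theta)L\tilde C&(A+B\theta)(I-LC)\end{bmatrix}.
$$

Let $m:=2d_x$ be its dimension and $\rho$ its spectral radius. Let $q$ be the size of its largest Jordan block with an eigenvalue of modulus $\rho$. The dominant eigenvalues are semisimple when $q=1$.

Constants, including those hidden in $\lesssim$, $\gtrsim$ and $\asymp$, depend only on the model matrices, on $\Lambda$, and on the growth rate $D$ when it appears. For $\rho>0$, we have $\|\mathcal A^k\|\asymp(k+1)^{q-1}\rho^k$.

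## III. Derivation of the bounds

We first collect four standard facts.

**Lemma 1.** The following hold for probability measures.

(a) $\int\varphi\,d\pi\le \mathrm{KL}(\pi\|\gamma)+\log\int e^\varphi d\gamma$.

(b) If $\gamma$ is standard Gaussian and $\pi_a$ is the translate of $\pi$ by $a$, then $\mathrm{KL}(\pi_a\|\gamma)\le2\mathrm{KL}(\pi\|\gamma)+|a|^2$.

(c) Let $\gamma$ be a product measure, and let every coordinate belong to at most $V$ of the sets $I_1,\dots,I_n$. Then the marginals satisfy $\sum_i\mathrm{KL}(\pi^{I_i}\|\gamma^{I_i})\le V\,\mathrm{KL}(\pi\|\gamma)$.

(d) For any $\pi^+,\pi^-,\gamma$ and real $\varphi$,

$$
\Big|\int\varphi\,d\pi^+-\int\varphi\,d\pi^-\Big|^2\le4\big(\mathrm{KL}(\pi^+\|\gamma)+\mathrm{KL}(\pi^-\|\gamma)\big)\int\varphi^2\,d(\pi^++\pi^-).
$$

*Proof.* Part (a) is the Donsker–Varadhan inequality. Translation adds $\int a^\top x\,d\pi+|a|^2/2$ to the relative entropy, so (a) gives (b). Part (c) is Shearer's inequality: expand each term by the chain rule and use convexity to condition on all earlier coordinates. For (d), factor the difference of the densities as a difference of squares and apply Cauchy–Schwarz. Then use the triangle inequality for the Hellinger distance and $\int(\sqrt{d\pi}-\sqrt{d\gamma})^2\le\mathrm{KL}(\pi\|\gamma)$. ∎

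### A. Step 1: Reduction to the deep loop

Let $z_t:=\mathbb E[\bar x_t\mid\mathbf y_{1:t-1}]$ and $p^i_t:=y^i_t-\mathbb E[y^i_t\mid\mathbf y_{1:t-1}]$. By standard Kalman filtering, under every strategy the innovations $\mathbf p_t$ are i.i.d. $\mathcal N(0,\boldsymbol\Omega)$ and generate the same filtration as $\mathbf y_t$. In particular, $\sqrt n\,\bar p_t\sim\mathcal N(0,\tilde\Omega)$.

Let each agent run the local filter on its own data, starting from $\xi^i_1=0$:

$$
\nu^i_t:=y^i_t-C\xi^i_t,\qquad \xi^i_{t+1}:=A(\xi^i_t+L\nu^i_t)+Bu^i_t .
$$

Define the *correction* $r^i_t:=u^i_t-\theta(\xi^i_t+L\nu^i_t)$. The blind strategy of [1] is $r\equiv0$. Put

$$
s_t:=\begin{bmatrix}z_t\\ \bar\xi_t\end{bmatrix},\qquad
\mathcal B:=\begin{bmatrix}\tilde B\\ B\end{bmatrix},\qquad
\mathcal L:=\begin{bmatrix}\tilde A\tilde L+\tilde B\theta L\\ (A+B\theta)L\end{bmatrix},
$$

$$
\mathcal C:=\begin{bmatrix}\tilde C&-C\end{bmatrix},\qquad
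\mathcal K:=\begin{bmatrix}\theta L\tilde C-\tilde\theta&\ \theta(I-LC)\end{bmatrix}.
$$

**Lemma 2 (Reduced system).** Under every strategy, $s_1=0$ and

$$
s_{t+1}=\mathcal As_t+\mathcal B\bar r_t+\mathcal L\bar p_t,\qquad \nu^i_t=p^i_t+\alpha_i\mathcal Cs_t. \tag{2}
$$

Each $r^i_t$ is a function of $(\nu^j_k:k\le t-d_{ij})$, and every choice of such functions defines an admissible strategy. The matrices $\mathcal A-\mathcal B\mathcal K$ and $\mathcal A-\mathcal L\mathcal C$ are stable.

*Proof.* The variables $\Delta\xi^i_t$ obey the centralized Kalman recursion for $\Delta x^i_t$. Hence $\Delta\nu^i_t=\Delta p^i_t$. Also $\bar\nu_t=\bar p_t+\tilde Cz_t-C\bar\xi_t$, which gives the second equation in (2). The first follows by substituting $\bar u_t=\bar r_t+\theta(\bar\xi_t+L\bar\nu_t)$ in

$$
z_{t+1}=\tilde A(z_t+\tilde L\bar p_t)+\tilde B\bar u_t,\qquad \bar\xi_{t+1}=A(\bar\xi_t+L\bar\nu_t)+B\bar u_t .
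$$

By the triangle inequality, agent $i$ knows at time $t$ everything that agent $j$ knew at time $t-d_{ij}$. Agent $j$ knows $\xi^j_k$ at time $k-1$. Induction on time now shows that the measurements in (1) and the corresponding variables $\nu^j_k$ determine each other.

Finally, $\mathcal A-\mathcal B\mathcal K$ is block triangular with diagonal blocks $\tilde A+\tilde B\tilde\theta$ and $A(I-LC)$. The matrix $\mathcal A-\mathcal L\mathcal C$ is block triangular with diagonal blocks $\tilde A(I-\tilde L\tilde C)$ and $A+B\theta$. ∎

Define the *effort* $f_t$ and the reduced cost $F_t$ by

$$
f_t:=\frac1n\sum_i|r^i_t|^2,\qquad F_t:=f_t+|s_t|^2 .
$$

Let $\underline F$ and $\overline F$ be the lower and upper limits of $\frac1T\sum_{t\le T}\mathbb EF_t$.

**Lemma 3 (Cost comparison).** Every strategy satisfies

$$
\underline F\ \lesssim\ J_n(\mathbf g)-J_n^*+\frac1n\ \lesssim\ \overline F+\frac1n .
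$$

*Proof.* We may assume that all actions have finite second moments, since otherwise all three quantities are infinite. Completion of squares writes the expected cost of the first $T$ steps as

$$
TJ_n^*+\sum_{t\le T}\mathbb E\ell_t+\frac1n\mathbb E\big[\mathbf x_1^\top\mathbf P\mathbf x_1-\mathbf x_{T+1}^\top\mathbf P\mathbf x_{T+1}\big]. \tag{3}
$$

Here $n\ell_t$ is the quadratic form with matrix $\mathbf R+\mathbf B^\top\mathbf P\mathbf B$, evaluated at $\mathbf u_t-\boldsymbol\theta\,\mathbb E[\mathbf x_t\mid\mathbf y_{1:t}]$. The gauge transformation gives

$$
\ell_t\asymp\frac1n\sum_i|\Delta r^i_t|^2+|\psi_t|^2,\qquad \psi_t:=\bar r_t+\mathcal Ks_t+(\theta L-\tilde\theta\tilde L)\bar p_t .
$$

Thus $\mathbb E\ell_t\lesssim\mathbb EF_t+1/n$, which proves the upper bound.

Conversely, (2) is a system with stable matrix $\mathcal A-\mathcal B\mathcal K$ driven by $\psi_t$ and $\bar p_t$. Therefore $\sum_{t\le T}\mathbb EF_t\lesssim\sum_{t\le T}\mathbb E\ell_t+T/n$. If $J_n(\mathbf g)<\infty$, detectability gives $\sum_{t\le T}\mathbb E|\mathbf x_t|^2=O(T)$ for fixed $n$. The terminal term in (3) is then bounded along a subsequence, which proves the lower bound. ∎

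### B. Step 2: Two linear strategies

The first strategy waits until the data have reached everyone.

**Lemma 4 (Predictor feedback).** If the graph has finite diameter $d$, there is a linear strategy with

$$
\overline F\lesssim\frac1n\sum_{l=0}^d\|\mathcal A^l\|^2 .
$$

*Proof.* Take $r^i_t=-\alpha_i\mathcal K\hat s_t$, where $\hat s_t:=\mathbb E[s_t\mid\mathbf y_{1:t-d}]$. All corrections up to time $t$ are functions of $\mathbf y_{1:t-d}$. With $\bar p_k:=0$ for $k\le0$, it follows that

$$
s_t-\hat s_t=\sum_{l=0}^{d-2}\mathcal A^l\mathcal L\bar p_{t-1-l},\qquad
s_{t+1}=(\mathcal A-\mathcal B\mathcal K)s_t+\mathcal B\mathcal K(s_t-\hat s_t)+\mathcal L\bar p_t .
$$

Stability of $\mathcal A-\mathcal B\mathcal K$ gives the bound. ∎

The second strategy lets the unstable modes grow and cancels them periodically. Put $\Gamma_k:=\max_{0\le l\le k}\|\mathcal A^l\|$.

**Lemma 5 (Periodic feedback).** Let $\rho\ge1$ and let the graph be balanced. For all integers $1\le K\le N$, there is a linear strategy with

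$$
\overline F\lesssim\frac1{NK^2}\max_{K\le l\le3K}\frac{\Gamma_l^2}{U_l}+\frac{N\,\Gamma_{3N}^{12}}n. \tag{4}
$$

*Proof.* Let $\mathcal X_u$ be the spectral subspace of $\mathcal A$ for the eigenvalues of modulus at least one. Let $\Pi_u$ be the spectral projection onto it, let $\mathcal A_u$ be the restriction of $\mathcal A$, and put $a_t:=\Pi_us_t$. By Lemma 2, $(\mathcal A,\mathcal C)$ is detectable and $(\mathcal A,\mathcal B)$ is stabilizable. Hence there are linear maps $O_l$ into $\mathcal X_u$ and $H_l$ on $\mathcal X_u$ such that

$$
\sum_{l=0}^{m-1}O_l\mathcal C\mathcal A^l=\Pi_u,\qquad \sum_{l=0}^{m-1}\mathcal A_u^{-l-1}\Pi_u\mathcal BH_l=I. \tag{5}
$$

Use periods of length $3N+2m$, numbering time from one in each period. For $1\le k\le K$ and $2K+m<t\le3K+m$, agent $i$ computes

$$
\hat a^i_{t,k}:=\frac{\sum_{j:\,d_{ij}\le t-k-m}\alpha_j\sum_{l<m}O_l\nu^j_{k+l}}{\sum_{j:\,d_{ij}\le t-k-m}\alpha_j^2},\qquad
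\phi^i_t:=-\frac{\alpha_i}{K^2}\sum_{k=1}^K\mathcal A_u^{t-k}\hat a^i_{t,k}.
$$

Set $\phi^i_t=0$ at other times, and apply $r^i_t=\sum_{l<m}H_l\phi^i_{t-l}$. This strategy is admissible.

No correction is applied while the measurements are taken. By (2) and (5),

$$
\sum_{l<m}O_l\nu^j_{k+l}=\alpha_ja_k+\zeta^j_k,
$$

where $\zeta^j_k$ is a fixed linear function of $p^j_{k:k+m-1}$ and $\alpha_j\bar p_{k:k+m-1}$. The covariance matrix of the entire array $(\zeta^j_k)$ has bounded norm. The contribution of this array to $\phi^i_t$ therefore has second moment

$$
\lesssim K^{-3}\max_{K\le l\le3K}\Gamma_l^2/U_l .
$$

There are $K$ such times per period, which accounts for the first term of (4).

It remains to bound the state and the contribution of the $a_k$ to the effort. Write $\Gamma:=\Gamma_{3N}$, let $\|\cdot\|_{L^2}$ be the root mean square, and put $h:=\|a_1\|_{L^2}+\sqrt{N/n}$. Since the graph is balanced, each $\zeta^j_k$ has a coefficient of size $O(1/n)$ in $\frac1n\sum_i\alpha_i^2\hat a^i_{t,k}$. Within one period we obtain, in order,

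$$
\max_{k\le K}\|a_k\|_{L^2}\lesssim\Gamma h,\qquad \sum_t\|\bar\phi_t\|_{L^2}\lesssim\Gamma^2h,\qquad \max_t\|a_t\|_{L^2}\lesssim\Gamma^3h. \tag{6}
$$

The contribution of $a_1$ to $\bar\phi_t$ is $-K^{-1}\mathcal A_u^{t-1}a_1$. By (5), these $K$ contributions exactly cancel the free response to $a_1$ at the end of the period. The final value can thus be bounded by (6) with $a_1=0$. So every period starts with $\|a_1\|_{L^2}\lesssim\Gamma^3\sqrt{N/n}$.

Consequently $a_t$, $\bar r_t$ and the remaining part of $\phi^i_t$ have second moments $\lesssim\Gamma^{12}N/n$. The same holds for $(I-\Pi_u)s_t$, which follows a stable recursion driven by $\bar r_t$ and $\bar p_t$. ∎

### C. Step 3: Sensitivity of the deep action

Fix an arbitrary strategy. A *window* is obtained by fixing the innovations up to some time and numbering the following times $1,2,\dots$. In a window, $s_1$ is deterministic, (2) holds, and $r^i_t$ is a function of

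$$
\mathcal I^i_t:=(\nu^j_k:\ 1\le k\le t-d_{ij}).
$$

Probabilities in Steps 3–5 refer to a window. Suppose that $\underline F<\varepsilon^2$, and let $\omega_t$ be finitely many positive weights summing to one. Averaging over the starting time and the past shows that some window satisfies

$$
\sum_t\omega_t\,\mathbb EF_t<\varepsilon^2. \tag{7}
$$

The next lemma limits what the agents can detect about an event that confines the deep trajectory.

**Lemma 6 (Local views).** Fix $t$, numbers $\eta_1,\dots,\eta_t\ge1$, and a deterministic path $s^0_{1:t}$. Let $G\in\sigma(\mathbf p_{1:t})$ have probability at least $e^{-h}$. Suppose that on $G$, every coordinate of $\sqrt n(s_k-s^0_k)$ has modulus at most $\eta_k$, for all $k\le t$.

Let $\pi_i$ be the law of $\mathcal I^i_t$ given $G$. Let $\gamma_i$ be the law under which the entries $\nu^j_k$ of $\mathcal I^i_t$ are independent $\mathcal N(\alpha_j\mathcal Cs^0_k,\Omega)$. Then

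$$
\sum_i\mathrm{KL}(\pi_i\|\gamma_i)\lesssim\sum_{k=1}^tV_{t-k}\eta_k^2+hV_{t-1}.
$$

*Proof.* Let $\lambda_k$ be the conditional law of $\mathbf p_k$ given $G$ and $\mathbf p_{1:k-1}$. Put $h_k:=\mathbb E[\mathrm{KL}(\lambda_k\|\mathcal N(0,\boldsymbol\Omega))\mid G]$. The chain rule gives $\sum_kh_k=-\log\mathbb P(G)\le h$.

Let $\gamma:=\mathcal N(0,I\otimes\Omega)$. The log-density of $\mathcal N(0,\boldsymbol\Omega)$ with respect to $\gamma$ is $\lesssim1+n|\bar p|^2$. Applying Lemma 1(a) to $\varphi=\frac n4\bar p^\top\tilde\Omega^{-1}\bar p$, with reference measure $\mathcal N(0,\boldsymbol\Omega)$, yields

$$
\mathbb E[\mathrm{KL}(\lambda_k\|\gamma)\mid G]\lesssim1+h_k. \tag{8}
$$

Put $I_{ik}:=\{j:d_{ij}\le t-k\}$. Expand $\mathrm{KL}(\pi_i\|\gamma_i)$ over time by the chain rule. By convexity, the $k$-th term can only increase if we condition on all of $\mathbf p_{1:k-1}$. Under this conditioning $s_k$ is fixed, and $\nu^j_k$ is a translate of $p^j_k$. Lemma 1(b) gives

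$$
\mathrm{KL}(\pi_i\|\gamma_i)\lesssim\sum_{k\le t}\Big(\mathbb E\big[\mathrm{KL}(\lambda_k^{I_{ik}}\|\gamma^{I_{ik}})\mid G\big]+\frac{\#I_{ik}}n\,\eta_k^2\Big).
$$

For fixed $k$, each $j$ belongs to at most $V_{t-k}$ of the sets $I_{ik}$. Summing over $i$ and using Lemma 1(c) and (8), we obtain the bound $\sum_kV_{t-k}(1+h_k+\eta_k^2)$. ∎

Now run the window twice, independently, and mark the second run with primes. Define

$$
\delta_t:=\sqrt n(s_t-s'_t),\qquad b_t:=\sqrt n(\bar r_t-\bar r'_t),\qquad \upsilon_t:=\sqrt n(\bar p_t-\bar p'_t).
$$

The $\upsilon_t$ are i.i.d. $\mathcal N(0,2\tilde\Omega)$, and

$$
\delta_{t+1}=\mathcal A\delta_t+\mathcal Bb_t+\mathcal L\upsilon_t,\qquad\delta_1=0. \tag{9}
$$

**Proposition 1 (Two-run inequality).** There is a constant $c_0$ with the following property. Fix a strategy, a window, and a time $t$ with $\mathbb Ef_t<\infty$. Let $\varepsilon>0$, $\chi\ge1$, $\sigma_k\ge1$ and $\eta_k\ge2\sigma_k$ be deterministic. Put

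$$
Z_t:=\varepsilon+\frac{f_t+f'_t}\varepsilon,\qquad
\beta_t^2:=\sum_{k=1}^tV_{t-k}\eta_k^2+V_{t-1}\Big(\chi+\sum_{k=1}^t\frac{\sigma_k}{\eta_k}\Big). \tag{10}
$$

Then

$$
\mathbb P\big(|\delta_k|\le\sigma_k\text{ for all }k\le t,\ \text{ and }\ |b_t|>c_0\beta_tZ_t\big)\le e^{-\chi}. \tag{11}
$$

*Proof.* Set $h:=\chi+2m\sum_k\sigma_k/\eta_k+\log(4d_u)$. Partition the space of paths $\sqrt n\,s_{1:t}$ by a grid whose cells have side $\eta_k$ in the coordinates of time $k$. Let $G$ be the event that the first run lies in a given cell, and let $X$ be a coordinate of $\sqrt n\,\bar r_t$.

Suppose that $G^+,G^-\subseteq G$ are events in $\sigma(\mathbf p_{1:t})$, each of probability at least $e^{-h}$. Apply Lemma 1(d) to each agent's correction, and then Cauchy–Schwarz over the agents. Lemma 6, with the same reference path for both events, gives

$$
\big|\mathbb E[X\mid G^+]-\mathbb E[X\mid G^-]\big|\le c_1\beta_t\big(\mathbb E[f_t\mid G^+]+\mathbb E[f_t\mid G^-]\big)^{1/2}.
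$$

Put $Y:=c_1\beta_t(\varepsilon+f_t/\varepsilon)$. Since $\sqrt a<2\varepsilon+a/\varepsilon$ for $a\ge0$,

$$
\mathbb E[X-Y\mid G^+]<\mathbb E[X+Y\mid G^-]. \tag{12}
$$

We claim that there is a number $x_G$ such that

$$
\mathbb P\big(G\cap\{|X-x_G|>Y\}\big)\le2e^{-h}. \tag{13}
$$

This is trivial if $\mathbb P(G)\le e^{-h}$. Otherwise, let $x_G$ be the least number for which $G^-:=G\cap\{X+Y\le x_G\}$ has probability at least $e^{-h}$. Then $G\cap\{X+Y<x_G\}$ has probability at most $e^{-h}$. The event $G^+:=G\cap\{X-Y>x_G\}$ has probability less than $e^{-h}$, since otherwise (12) would fail. This proves (13).

If both runs lie in the cell and $|X-X'|>Y+Y'$, one of them belongs to the exceptional event in (13). By independence, this has probability at most $4e^{-h}\mathbb P(G)$. Sum over cells and coordinates, and take $c_0:=2c_1\sqrt{d_u}$. Then

$$
\mathbb P\big(\text{the runs lie in the same cell, and }|b_t|>c_0\beta_tZ_t\big)\le4d_ue^{-h}.
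$$

Finally, average over a uniform random translation of the grid. Two paths with $|\delta_k|\le\sigma_k$ for all $k$ share a cell with probability at least

$$
\prod_k(1-\sigma_k/\eta_k)^m\ge\exp\Big(-2m\sum_k\sigma_k/\eta_k\Big).
$$

The choice of $h$ gives (11). ∎

### D. Step 4: Comparison with the uncorrected loop

Let $\delta^0_t$ be the Gaussian solution of (9) with $b\equiv0$, and put $\Theta_N^2:=\sum_{k=0}^{N-1}\|\mathcal A^k\|^2$. For $\rho\ge1$ and $N\ge1$,

$$
\mathbb E|\delta^0_{N+1}|^2\asymp\sum_{k<N}\|\mathcal A^k\mathcal L\|^2\gtrsim\Theta_N^2. \tag{14}
$$

Indeed, $(\mathcal A,\mathcal L)$ is stabilizable by Lemma 2, so its reachable subspace contains $\mathcal X_u$. Hence $\|\mathcal A^k\|\lesssim\|\mathcal A^k\Pi_u\|\lesssim\sum_{l<m}\|\mathcal A^{k+l}\mathcal L\|$. Squaring and summing over $k\le N-m$ proves (14) for $N\ge m$, because $\Theta_N\lesssim\Theta_{N-m+1}$. For $N<m$, it suffices that $\mathcal L\ne0$.

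**Lemma 7 (Additive lower bound).** Let $\rho\ge1$ and $N\ge1$. Let $\mu\ge1$ be a constant with $\|\mathcal A^k\|\lesssim\mu^k$. For a sufficiently large constant $M$, set

$$
\sigma_k:=M\mu^k\ \text{ if }\mu>1,\qquad \sigma_k:=M\sqrt N\ \text{ if }\mu=1 .
$$

Choose any $\eta_k\ge2\sigma_k$. Define $\beta_t$ by (10) with $\chi=3+N-t$, and put $W:=\sum_{t=1}^N\mu^{N-t}\beta_t$. Then every strategy satisfies

$$
\underline F\gtrsim\frac{\Theta_N^2}{n+W^2}.
$$

*Proof.* Suppose that $\underline F<\varepsilon^2$. Choose a window satisfying (7) with $\omega_t=\mu^{N-t}\beta_t/(2W)$ for $t\le N$ and $\omega_{N+1}=1/2$. Then $Y:=\sum_{t\le N}\mu^{N-t}\beta_tZ_t$ has mean at most $5\varepsilon W$, and $\mathbb E|\delta_{N+1}|^2\le4n\varepsilon^2$.

Each of the following events has probability at least $0.9$:

1. $Y\le50\varepsilon W$.
2. $|\delta_{N+1}|\le7\varepsilon\sqrt n$.
3. None of the events in (11) occurs for $t\le N$.
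4. $|\delta^0_{N+1}|\ge c\,\Theta_N$, for a small constant $c>0$.
5. $|\delta^0_k|\le\sigma_k/2$ for all $k\le N$.

The first two bounds follow from Markov's inequality, and the third from $\sum_{l\ge3}e^{-l}<0.1$. For the fourth, use (14) and a direction of largest variance.

For the fifth, if $\mu>1$, use $|\delta^0_k|\lesssim\mu^k\sum_{l\ge1}\mu^{-l}|\upsilon_l|$. If $\mu=1$, all positive and negative powers of $\mathcal A_u$ are bounded. Doob's inequality then applies to the martingale $\mathcal A_u^{-k}\Pi_u\delta^0_k$, while the stable component has bounded second moments. Together these give $\mathbb E\max_{k\le N}|\delta^0_k|^2\lesssim N$.

Fix an outcome in all five events, and let $c'>0$ be a small constant. If $\varepsilon W\ge c'\Theta_N$, the desired bound on $\varepsilon$ already holds, so assume the contrary. If $t\le N$ and $|\delta_k|\le\sigma_k$ for all $k\le t$, then event 3 and (9) give

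$$
|\delta_{t+1}-\delta^0_{t+1}|\lesssim\sum_{k\le t}\mu^{t-k}\beta_kZ_k\lesssim\mu^{t-N}\varepsilon W. \tag{15}
$$

Since $\Theta_N\lesssim\sigma_N$, this difference is at most $\sigma_{t+1}/2$ when $c'$ is small. By event 5 and induction, (15) holds up to $t=N$. Events 2 and 4 now give $\Theta_N\lesssim\varepsilon(\sqrt n+W)$. ∎

### E. Step 5: Expansion below the threshold

On a slowly growing network, a small correction can change the separation of two runs only by a small fraction of its current size. This gives a stronger bound.

**Lemma 8 (Multiplicative lower bound).** Let $V_k\le\Lambda D^k$ for all $k$, where $1\le D<\rho^2$. There is an integer $N\lesssim\log n$ such that, for every strategy and every window,

$$
\sum_{t\le N}\mathbb EF_t\gtrsim1 .
$$

If the strategy is linear, then $\max_{t\le N}\mathbb EF_t\gtrsim1$.

*Proof.* **An invariant cone.** Write $v=v_++v_-$, where $v_+$ is the spectral component of $v$ for the eigenvalues of modulus $\rho$. Choose $\mu_0<\mu<\mu_1<\rho$, with $\mu_0$ larger than $\sqrt D$ and than the moduli of the other eigenvalues. There are norms on the two subspaces for which

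$$
|\mathcal Av_+|_*\ge\mu_1|v_+|_*,\qquad|\mathcal Av_-|_*\le\mu_0|v_-|_* .
$$

Put $|v|_*:=\max(|v_+|_*,|v_-|_*)$ and $\kappa:=\min(\mu_1-\mu,\mu-\mu_0)$. Let $\mathcal V$ be the cone $\{|v_-|_*\le|v_+|_*\}$. The triangle inequality gives

$$
v\in\mathcal V,\quad|w|_*\le\kappa|v|_*\quad\Longrightarrow\quad \mathcal Av+w\in\mathcal V,\quad|\mathcal Av+w|_*\ge\mu|v|_*. \tag{16}
$$

By (14), the Gaussian vector $\delta^0_t$ has root mean square $\gtrsim\rho^t$. Its minus component has root mean square $\lesssim\mu_0^t$. We can therefore choose constants $t_1$ and then $M$ so that, with probability at least $0.9$,

$$
\begin{gathered}
|(\delta^0_{t_1})_+|_*\ge2\mu^{t_1},\qquad|(\delta^0_{t_1})_-|_*\le\tfrac12\mu^{t_1},\qquad\max_{k\le t_1}|\delta^0_k|_*\le M,\\
|\mathcal L\upsilon_t|_*\le\tfrac12\kappa\mu^t\quad\text{for all }t\ge t_1 .
\end{gathered} \tag{17}
$$

Let $N\ge t_1$ be the least integer with $\mu^N\ge\sqrt n$, and define

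$$
M_t:=\max\Big(\mu^t,\ \max_{k\le t}\mu^{t-k}|\delta_k|_*\Big).
$$

We claim that for a sufficiently small constant $\varepsilon>0$, the conditions (17) and

$$
|b_t|\lesssim\varepsilon M_t\qquad(t\le N) \tag{18}
$$

imply $|\delta_N|_*\ge\sqrt n$.

Since $t_1$ is a constant, induction in (9) gives $|\delta_k-\delta^0_k|_*\le1/2$ for $k\le t_1$ when $\varepsilon$ is small. At $t=t_1$ we thus have

$$
\delta_t\in\mathcal V,\qquad|\delta_t|_*\ge\mu^t,\qquad M_t\le(M+1)|\delta_t|_*. \tag{19}
$$

Whenever (19) holds at some $t\ge t_1$, conditions (17) and (18) give $|\mathcal Bb_t+\mathcal L\upsilon_t|_*\le\kappa|\delta_t|_*$ for small $\varepsilon$. By (16) and $M_{t+1}=\max(\mu M_t,|\delta_{t+1}|_*)$, (19) then holds at $t+1$. This proves the claim.

**Arbitrary strategies.** We may assume that $\sum_{t\le N}\mathbb Ef_t\le\varepsilon^2/20$, since otherwise the first assertion holds. With probability at least $0.9$, we then have $Z_t\le2\varepsilon$ for all $t\le N$.

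For each $t\le N$ and integer $l\ge0$, apply Proposition 1 with

$$
\sigma_k=c_2\,2^l\mu^k,\qquad\eta_k=2\sigma_k,\qquad\chi=3+t+l,
$$

where $c_2\ge1$ satisfies $|\cdot|\le c_2|\cdot|_*$. Since $D<\mu^2$, we have $\beta_t\lesssim2^l\mu^t$. The exceptional probabilities sum to less than $0.1$. Outside these events, choose for each $t$ the least $l$ with $2^l\mu^t\ge M_t$. This gives $|b_t|\lesssim Z_tM_t$.

Hence (17) and (18) hold together with probability at least $0.7$. The claim yields $\mathbb E|s_N|^2\ge\mathbb E|\delta_N|^2/(2n)\gtrsim1$.

**Linear strategies.** We may now assume that $\mathbb Ef_t\le\varepsilon^2$ for each $t\le N$. Regard $\delta_t$ as an element of $L^2$, and replace each of the two component norms by its root mean square. Then (16) remains valid, (17) holds for suitable constants $t_1$ and $M$, and $M_t$ is deterministic.

Apply Proposition 1 with $\sigma_k=c_3(t-k+1)\mu^{k-t}M_t$, $\eta_k=2\sigma_k$ and $\chi=3$. Here $\beta_t\lesssim M_t$. For a large constant $c_3$, Chebyshev's inequality shows that $|\delta_k|\le\sigma_k$ for all $k\le t$ with probability at least $0.9$. Also $\mathbb P(Z_t\le30\varepsilon)\ge0.9$. Thus $|b_t|\lesssim\varepsilon M_t$ with probability at least $0.7$.

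Since $b_t$ is a centred Gaussian vector of fixed dimension, (18) holds in $L^2$. The proof of the claim applies unchanged and gives $\mathbb E|s_N|^2\gtrsim1$. ∎

## IV. Main results

In this section $n$ exceeds a constant $n_0$. Like all other constants, $n_0$ depends on the graph only through $\Lambda$ and $D$.

### A. Solution of Problem 1 for an unstable loop

**Theorem 1 (Growth threshold).** Let Assumption 1 hold and let $\rho>1$. Suppose that $V_k\le\Lambda D^k$ for all $k$, for some real $D\ge1$.

(i) If $D<\rho^2$, then

$$
\mathsf{Loss}_n\asymp\frac1{\log n}.
$$

A periodic linear strategy attains this order without communication.

(ii) If $D=\rho^2$ and $q=1$, then

$$
\mathsf{Loss}_n\gtrsim\frac1{\log^3n}.
$$

A periodic linear strategy attains this order if $U_k\ge\Lambda^{-1}\min(D^k,n)$ for all $k$.

(iii) If $D>\rho^2$, then

$$
\mathsf{Loss}_n\gtrsim(\log n)^{2q-2}\,n^{-1+2\log\rho/\log D}.
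$$

Predictor feedback attains this order if the diameter is at most $\log_Dn+\Lambda$.

*Proof.* Each stated rate, multiplied by $n$, tends to infinity. By Lemma 3, it therefore suffices to bound $\underline F$ from below and $\overline F$ from above.

(i) Lemma 8 and (7), with equal weights, give $\underline F\gtrsim1/\log n$. For the upper bound, apply Lemma 5 to the empty graph with $K=1$ and $N=\lceil c\log n\rceil$. Choose $c>0$ so small that $\Gamma_{3N}^{12}\lesssim\sqrt n$.

(ii) Apply Lemma 7 with $\mu=\rho$, $\eta_k=2\sigma_k$ and $N=\lceil\log_Dn\rceil$. Then $\beta_t^2\lesssim N\rho^{2t}$, so $W^2\lesssim N^3\rho^{2N}$. Since $\Theta_N^2\asymp\rho^{2N}\asymp n$, we obtain $\underline F\gtrsim N^{-3}$.

Under the additional hypothesis the graph is balanced. Apply Lemma 5 with $K=N=\lceil c\log n\rceil$ and $c$ small. Then $\Gamma_l^2/U_l\lesssim1$ for $l\le3K$, and (4) gives $\overline F\lesssim N^{-3}+N/\sqrt n$.

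(iii) Choose $\rho<\mu<\mu'<\sqrt D$. Apply Lemma 7 with $\eta_k=2M(\mu')^k$ and $N=\lceil\log_Dn\rceil$. The sum $\sum_k\sigma_k/\eta_k$ is bounded, and $\sum_kD^{t-k}\eta_k^2\lesssim D^t$. Hence $\beta_t^2\lesssim D^t(1+N-t)$, and

$$
W\lesssim D^{N/2}\sum_{l\ge0}\big(\mu/\sqrt D\big)^l\sqrt{1+l}\lesssim\sqrt n .
$$

It follows that $\underline F\gtrsim\Theta_N^2/n\asymp N^{2q-2}\rho^{2N}/n$, which is the stated rate. Lemma 4 gives the matching upper bound. ∎

The theorem also solves, up to constants, the joint design of the network and the strategy.

**Corollary 1 (Best network of a given degree).** Let Assumption 1 hold, with $\rho>1$ and $q=1$. Let $D\ge2$ be an integer. The minimum of $\mathsf{Loss}_n$ over all directed graphs of out-degree at most $D$ has order

$$
\begin{cases}
1/\log n,&D<\rho^2,\\
1/\log^3n,&D=\rho^2,\\
n^{-1+2\log\rho/\log D},&D>\rho^2 .
\end{cases}
$$

*Proof.* Every such graph has $V_k\le2D^k$. For attainment, use the generalized de Bruijn graph [18], with edges $j\to Dj+a\pmod n$ for $0\le a<D$. The walks of length $k$ from $j$ end at the residues of the integers in $[D^kj,D^k(j+1))$. For $0\le j<n$, these intervals tile $[0,nD^k)$. Therefore $U_k\ge\min(D^k,n)$, and the diameter is at most $\lceil\log_Dn\rceil$. ∎

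**Remark 1.** Consider scalar agents with $\alpha_i=1$, unit weights on local states and actions, and

$$
x^i_{t+1}=2\bar x_t+u^i_t+w^i_t,\qquad y^i_t=x^i_t+v^i_t .
$$

Here $\theta=0$, $\rho=2$ and $q=1$. The best loss has order $1/\log n$ with three outgoing links per agent, $1/\log^3n$ with four, and $n^{-1/3}$ with eight.

**Remark 2.** Graphs of uniformly polynomial growth, including grids of any fixed dimension, fall under Theorem 1(i) for every $\rho>1$. In contrast, a random $(D+1)$-regular graph with $D\ge2$ has $V_k\le3D^k$, and its diameter is $(1+o(1))\log_Dn$ with high probability [19]. For $D>\rho^2>1$, Theorem 1(iii) and Lemma 4 then give a loss of $n^{-1+2\log\rho/\log D+o(1)}$.

### B. Time-invariant strategies

Call a linear strategy *time-invariant* if the resulting process $(\mathbf x_t,\mathbf y_t,\mathbf u_t)$ is the output of a stable, finite-dimensional, time-invariant linear system driven by the noises. Its dimension may depend on $n$. This class includes stabilizing consensus-based controllers with constant gains.

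**Theorem 2.** Let Assumption 1 hold, let $\rho>1$, and suppose that $V_k\le\Lambda D^k$ for all $k$, with $D\ge1$.

(i) If $D<\rho^2$, every time-invariant linear strategy satisfies $J_n(\mathbf g)-J_n^*\gtrsim1$.

(ii) If $D>\rho^2$ and the diameter is at most $\log_Dn+\Lambda$, a time-invariant linear strategy attains the order in Theorem 1(iii).

*Proof.* Under a linear strategy, fixing the past innovations at zero cannot increase any second moment. Applying Lemma 8 to these windows gives $\limsup_t\mathbb EF_t\gtrsim1$ for the original process. The variables $\xi^i_t$ and $z_t$ are stable filters of $(\mathbf y,\mathbf u)$, so $\mathbb EF_t$ converges under a time-invariant strategy. Hence $\underline F\gtrsim1$, and Lemma 3 proves (i).

Under the strategy of Lemma 4, $s_t$, $\Delta\xi^i_t$ and the centralized estimation error follow stable time-invariant recursions with finitely many delayed inputs. This proves (ii). ∎

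### C. Extension to stable and marginally stable loops

By (14) and Lemma 3, the blind strategy has infinite average cost whenever $\rho\ge1$. At the boundary $\rho=1$, slowly growing networks do improve the order of the loss.

**Theorem 3.** Let Assumption 1 hold.

(i) If $\rho<1$, then $\mathsf{Loss}_n\lesssim1/n$ on every graph.

(ii) Let $\rho=1$ and $q=1$, and put $\tau:=\min\{k\ge1:k^4V_k\ge n\}$. Then $\mathsf{Loss}_n+1/n\gtrsim\tau/n$ on every graph. On balanced graphs,

$$
\mathsf{Loss}_n+\frac1n\asymp\frac\tau n .
$$

*Proof.* For (i), take $r\equiv0$ in (2) and use Lemma 3.

For (ii), apply Lemma 7 with $\mu=1$, $N=\tau$ and $\eta_k=2\sigma_k$. Then $\beta_t^2\lesssim\tau^2V_{\tau-1}$, so $W^2\lesssim\tau^4V_{\tau-1}\lesssim n$ by minimality of $\tau$. Since $\Theta_\tau^2\ge\tau$, we obtain $\underline F\gtrsim\tau/n$. On a balanced graph, Lemma 5 with $K=N=\tau$ gives

$$
\overline F\lesssim\frac1{\tau^3U_\tau}+\frac\tau n\lesssim\frac\tau n .
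$$

Lemma 3 completes the proof. ∎

In case (ii), the loss has order $n^{-3/4}$ without communication, $n^{-(d+3)/(d+4)}$ on a torus of fixed dimension $d$ with equal sides, and $(\log n)/n$ on a de Bruijn graph of fixed degree.

## V. Conclusions

This paper quantified the cost of replacing instantaneous deep state sharing by communication between neighbours. When the blind loop is unstable, the decisive comparison is between the growth rate of the network and the squared spectral radius of that loop. Below the threshold, communication does not change the order of the loss, and time-invariant linear feedback cannot make the loss vanish. Above it, a network of near-minimal diameter achieves a polynomial rate with the best possible exponent. Wherever the bounds match, nonlinear signalling improves on linear control by at most a constant factor.

The leading constants remain open. So do the boundary cases $D=\rho^2$ and $\rho=1$ with nontrivial dominant Jordan blocks, and the exact order above the threshold on graphs that fail the diameter condition.
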